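\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\J}{\mathcal{J}}

\title{A Short Competitive Analysis of Online Pricing for Electric Vehicle Charging with Small Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the two competitive ratios of Tucker, Ferguson, and Alizadeh for pricing the solar and grid energy used to charge electric vehicles (EVs). The prices and the constants are theirs. We assume known valuation bounds, grid prices that are nonnegative and below the lower valuation bound, and demands that are small relative to the capacities. Reservations that do not fit are not offered. The proof follows a single number, the posted price of the offline optimal allocation. It needs no duality, differential inequality, or lower bound on the optimum, and it covers demands of finite size. The ratios are unchanged when the energy limits of the chargers are also priced. Pricing the cables adds one term to the maximum that defines each ratio, and an example shows that this term cannot be omitted in general.
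\end{abstract}

\section{INTRODUCTION}
\label{section: intro}

A parking facility that charges electric vehicles (EVs) must answer each request before it sees the next one. Energy promised to an early driver may be missed later by a driver who values it more. Tucker, Ferguson, and Alizadeh \cite{TFA} address this with prices that grow exponentially as resources are reserved. Their main result \cite[Prop.~1]{TFA} states that, for small demands, their price for solar and grid energy is $\alpha_1$-competitive in social welfare, where $\alpha_1$ is an explicit logarithm. A second result \cite[Prop.~2]{TFA} gives a ratio $\alpha_2$ when solar generation is only known to lie in an interval.

Several studies obtain such guarantees from duality. The proof in \cite{TFA} forms a Fenchel dual, verifies a differential inequality, and refers to a lemma and a theorem of \cite{IaaS} for the rest. Paper \cite{TA} takes the same route for a different, two-piece price, which we do not treat. Papers \cite{HK,Tan} develop the primal-dual method for convex supply costs. Paper \cite{Bos} applies it to another EV charging price, with separate analyses for inputs that do and do not reach capacity.

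Direct arguments are older, and we borrow from them. Paper \cite{AAP} bounds the growth of exponential prices by the value collected, and observes that a nearly full resource is too expensive for any request. Paper \cite{BGN} uses such prices in combinatorial auctions. Papers \cite{FGL,Eden} split welfare into utility and revenue, and \cite{FGL} chooses prices so that the optimal allocation costs a fraction of its value. The closest argument to ours is the Structural Lemma of Blum, Gupta, Mansour, and Sharma \cite[Lemma~2.1]{BGMS}, which allows production costs and compares each buyer's choice with her offline bundle at the final prices. However, in the present setting that lemma leaves an additive loss that grows with the capacities. The same quantity arises in the primal-dual method as the initial dual objective.

In this paper, we avoid that quantity. Our observation is that the opening price of every option in \cite{TFA}, \emph{including its full grid cost}, is at most $4/9$ of its value. It therefore suffices to follow the posted price of the offline allocation from the first arrival to the last. The shape of the cost function plays no role, and one calculation gives both $\alpha_1$ and $\alpha_2$. The hypotheses are the valuation bounds and small demands of \cite{TFA}, made explicit in (A1) and (A2) below. No outside result is used.

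The propositions of \cite{TFA} are worded for the energy procurement price, and their ratios contain no cable parameters. We prove them in that form. The same proof covers the complete system of \cite{TFA}, with one more term in the maximum for the cables. If the propositions are instead read as claims about the complete system with no condition on the cables, they are false, as we show by an example.

Section \ref{section: model} sets up the model. Section \ref{section: mechanism} describes the mechanism and proves the two ratios. Section \ref{section: examples} examines the cable term in two numerical examples.

\section{PROBLEM MODEL}
\label{section: model}

\subsection{Resources and Reservation Options}

In this section, we restate the model of \cite{TFA} in vector notation. Location $l\in\mathcal{L}$ has $M_l\geq1$ chargers, called electric vehicle supply equipment (EVSEs). Each has $C_l$ cables and can deliver $E_l$ units of energy per time slot $t\in\mathcal{T}$. In slot $t$, the location has $s_l(t)\geq0$ units of free solar energy and may buy up to $G_l(t)$ more at the grid price $\pi_l(t)$.

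There are thus three kinds of resources $j$, each with a capacity $K_j>0$ and a tariff $\pi_j$:
\begin{center}
\small
\begin{tabular}{llcc}
\hline
Kind & One for each & $K_j$ & $\pi_j$\\
\hline
Cables $\J_c$ & EVSE, slot & $C_l$ & $0$\\
EVSE energy $\J_e$ & EVSE, slot & $E_l$ & $0$\\
Procurement $\J_g$ & location, slot & $s_l(t)+G_l(t)$ & $\pi_l(t)$\\
\hline
\end{tabular}
\end{center}
We write $\J$ for the set of resources that are limited and sold. It may be $\J_g$, or $\J_g\cup\J_e$, or the \emph{complete system} $\J_g\cup\J_e\cup\J_c$. All vectors are indexed by $\J$.

Users $n=1,\dots,N$ arrive in an arbitrary order. User $n$ has a finite set $\mathcal{O}_n$ of options $(v,b)$, where $v\geq0$ is her value and $b\geq0$ lists the resources used. In \cite{TFA}, an option specifies a location, an EVSE, and a charge schedule. Its vector $b$ contains one cable for each slot of the stay, and it records the scheduled energy once in $\J_e$ and once in $\J_g$. We include in every $\mathcal{O}_n$ the null option $(0,0)$, which stands for rejection.

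\subsection{Offline Problem}

A load $z$ on the procurement resource $j=(l,t)$ costs
\begin{equation}
\label{eq:cost}
f_j(z)=\pi_l(t)\max\{0,\,z-s_l(t)\}
\end{equation}
if $z\leq s_l(t)+G_l(t)$, and larger loads are forbidden. The other resources have no operational cost.

An allocation gives each user one option $(v_n,b_n)\in\mathcal{O}_n$. It is feasible if its load $y=\sum_n b_n$ respects all capacities, and its social welfare is then
\[
\sum_n v_n-\sum_{j\in\J_g}f_j(y_j).
\]
We denote the largest welfare of a feasible allocation by $\OPT$. The tariffs will be nonnegative, and all we use about the cost is that
\begin{equation}
\label{eq:sandwich}
0\leq f_j(z)\leq\pi_j z\quad\text{for every feasible load }z.
\end{equation}

\subsection{Admission and Allocation Decisions}

Let $y^n$ and $p^n$ be the load and price vectors after user $n$ has been handled. An option $(v,b)$ of user $n$ \emph{fits} if $y^{n-1}+b\leq K$. Among her options that fit, she receives one, $(v_n,b_n)$, of largest utility
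\begin{equation}
\label{eq:utility}
u_n=v_n-b_n\cdot p^{n-1}.
\end{equation}
Ties are broken arbitrarily. The null option always fits, so $u_n\geq0$.

The listing in \cite{TFA} has no explicit test for fit and relies on high prices to protect the capacities. We include the test because a demand of finite size could otherwise step over a limit. Our proofs also apply without the test, on every input for which the resulting allocation is feasible.

\section{ONLINE PRICING MECHANISM}
\label{section: mechanism}

\subsection{Pricing Functions}

Let $R=2\sum_{\mathcal{L}}(M_l+\frac12)$, so that $R\geq3$. The mechanism knows constants $L_k\leq U_k$ for each kind $k\in\{c,e,g\}$, with $L_g=L_e$ and $U_g=U_e$. We write $L_j$ and $U_j$ for the constants of the kind to which $j$ belongs.

\smallskip\noindent
\textbf{(A1) Valuation bounds.} For every $j\in\J$ we have $0\leq\pi_j<L_j$. Every option $(v,b)$ satisfies
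\begin{subequations}
\begin{align}
\label{eq:L}
&L_k\sum_{j\in\J_k}b_j\leq \frac{v}{R} &&\text{for each kind $k$ on sale},\\
\label{eq:U}
&v\leq U_jb_j &&\text{whenever } b_j>0.
\end{align}
\end{subequations}
Paper \cite{TFA} defines $L_k$ and $U_k$ as the best constants in \eqref{eq:L} and \eqref{eq:U}, with the factor $R$ as shown. The condition on the tariffs is implicit there: it makes the cost convex and puts the price above the tariff.

The pricing functions (15) and (17) of \cite{TFA} both have the form
\begin{align}
\label{eq:price}
p_j(z)&=\pi_j+\frac{L_j-\pi_j}{2R}\,e^{\lambda_jz/K_j},\\
\nonumber
\lambda_j&=\ln\frac{2R\,(U_j-\pi_j)}{L_j-\pi_j}.
\end{align}
Each is positive and increasing, with $p_j(K_j)=U_j$. We denote the rate $\lambda_j$ by $\lambda_c$, $\lambda_e$, or $\lambda_g^l(t)$, according to the resource. Since $(U_j-\pi_j)/(L_j-\pi_j)\geq U_j/L_j\geq1$, we have
\begin{equation}
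\label{eq:rates}
\lambda_j\geq\ln6>1\qquad\text{and}\qquad\lambda_e\leq\lambda_g^l(t).
\end{equation}

The analysis in \cite{TFA} takes demands to be much smaller than capacities, and treats each increase in load as a differential. We need only the following finite version.

\smallskip\noindent
\textbf{(A2) Small demands.} There is a $\delta\leq\frac1{30}$ such that $\lambda_jb_j\leq\delta K_j$ for every option $(v,b)$ and every $j\in\J$.

\subsection{Online Mechanism and Competitive Ratio}

Algorithm \ref{algorithm} summarizes the mechanism. Its allocation is feasible by construction, and we denote its welfare by $W$. The mechanism is \emph{$\alpha$-competitive} if $\OPT\leq\alpha W$ for every arrival sequence that meets the assumptions.

\begin{algorithm}[t]
\small
\caption{The mechanism of \cite{TFA}, with a test for fit}
\label{algorithm}
\begin{algorithmic}[1]
\STATE Set $y^0=0$ and $p^0_j=p_j(0)$ for all $j\in\J$.
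\FOR{$n=1,\dots,N$}
\STATE Among the options in $\mathcal{O}_n$ that fit, choose $(v_n,b_n)$ to maximize \eqref{eq:utility}.
\STATE Reserve $b_n$ and collect the payment $b_n\cdot p^{n-1}$.
\STATE Set $y^n=y^{n-1}+b_n$ and $p^n_j=p_j(y^n_j)$ for all $j\in\J$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:main}
Under (A1) and (A2), Algorithm \ref{algorithm} is $\alpha_1$-competitive when it sells the procurement resources with the cost \eqref{eq:cost}, where
\[
\alpha_1=2\max_{\mathcal{L},\mathcal{T}}\,\ln\frac{4\sum_{\mathcal{L}}(M_l+\frac12)(U_g-\pi_l(t))}{L_g-\pi_l(t)}.
\]
The same ratio holds when it also sells EVSE energy. For the complete system, it is $\max\{\alpha_1,2\lambda_c\}$-competitive.
\end{proposition}

\begin{proof}
Let $\Lambda=\max_{j\in\J}\lambda_j$. By \eqref{eq:rates}, $\Lambda>1$ and the claimed ratio equals $2\Lambda$ in each case. Fix an optimal allocation $(v_n^*,b_n^*)$, with total value $V^*=\sum_nv_n^*$ and load $y^*=\sum_nb_n^*$. Its feasibility gives
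\begin{equation}
\label{eq:load}
\lambda_jy_j^*\leq\Lambda K_j\quad\text{for all }j\in\J.
\end{equation}
We follow its posted price $y^*\cdot p^n$.

\emph{It starts low.} We have $p_j^0\leq L_j$ for procurement and $p_j^0=L_j/(2R)$ for the other two kinds. Summing \eqref{eq:L} over the optimal options gives
\begin{equation}
\label{eq:start}
y^*\cdot p^0\leq\rho V^*,\qquad\rho=\frac1R+\frac1{R^2}\leq\frac49.
\end{equation}

\emph{It ends high, unless the users gain.} If $(v_n^*,b_n^*)$ fits when user $n$ arrives, then $u_n\geq v_n^*-b_n^*\cdot p^N$, because prices only rise. If it does not fit, then some $j$ has $b_{nj}^*>0$ and $y_j^{n-1}>K_j-b_{nj}^*$. In that case (A2) gives
\[
p_j^N\geq\pi_j+(U_j-\pi_j)e^{-\delta}\geq(1-\delta)U_j,
\]
so $b_n^*\cdot p^N\geq(1-\delta)v_n^*$ by \eqref{eq:U}. In both cases $u_n+b_n^*\cdot p^N\geq(1-\delta)v_n^*$, and hence
\begin{equation}
\label{eq:end}
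\sum_nu_n+y^*\cdot p^N\geq(1-\delta)V^*.
\end{equation}

\emph{Each rise is paid for.} User $n$ multiplies $p_j^{n-1}-\pi_j$ by $e^x$, where $x=\lambda_jb_{nj}/K_j\in[0,\delta]$. From $e^x\leq1/(1-x)$ we get $e^x-1\leq x/(1-\delta)$. With \eqref{eq:load}, this yields
\[
y^*\cdot(p^n-p^{n-1})\leq\frac{\Lambda}{1-\delta}\,b_n\cdot(p^{n-1}-\pi).
\]
Adding $u_n\leq\frac{\Lambda}{1-\delta}(v_n-b_n\cdot p^{n-1})$ cancels the payment:
\begin{equation}
\label{eq:step}
u_n+y^*\cdot(p^n-p^{n-1})\leq\frac{\Lambda}{1-\delta}\,(v_n-b_n\cdot\pi).
\end{equation}

Now sum \eqref{eq:step} over $n$. By \eqref{eq:start} and \eqref{eq:end}, the left side is at least $(1-\delta-\rho)V^*$. By \eqref{eq:sandwich}, $\sum_n(v_n-b_n\cdot\pi)\leq W$ and $\OPT\leq V^*$. Therefore
\begin{equation}
\label{eq:final}
\OPT\leq V^*\leq\frac{\Lambda W}{(1-\delta)(1-\delta-\rho)}\leq2\Lambda W,
\end{equation}
since the denominator is at least $\frac{29}{30}\cdot\frac{47}{90}>\frac12$.
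\end{proof}

Without the test for fit, every option is available to user $n$. The first case in the derivation of \eqref{eq:end} then always applies, and the rest is unchanged provided that the output is feasible.

The saving over earlier arguments comes from \eqref{eq:start}. At the opening prices, the dual objective of \cite{TFA} equals
\[
\sum_{\mathcal{L},\mathcal{T}}s_l(t)\pi_l(t)+\sum_{j\in\J}K_j(p_j^0-\pi_j),
\]
which is the profit from selling the entire supply. The additive loss in \cite[Lemma~2.1]{BGMS} must cover the same profit. When few users arrive, it can be arbitrarily larger than $\OPT$. In \eqref{eq:start}, opening prices are counted only on what the optimum actually uses.

We next turn to uncertain solar generation. Suppose the operator knows only that $0\leq\underline{s}_l(t)\leq s_l(t)\leq\overline{s}_l(t)$. Following \cite{TFA}, the mechanism plans with the lower estimate. That is, the procurement capacity in \eqref{eq:price}, in the test for fit, and in (A2) is now $K_j=\underline{s}_l(t)+G_l(t)>0$. Both $W$ and $\OPT$ still refer to the true generation $s_l(t)$.

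\begin{proposition}
\label{prop:forecast}
Under (A1) and (A2), Algorithm \ref{algorithm} run with $\underline{s}_l(t)$ is $\alpha_2$-competitive when it sells the procurement resources, with or without EVSE energy, where
\[
\alpha_2=2\max_{\mathcal{L},\mathcal{T}}\Big\{\frac{\overline{s}_l(t)+G_l(t)}{\underline{s}_l(t)+G_l(t)}\,\lambda_g^l(t)\Big\}.
\]
For the complete system, it is $\max\{\alpha_2,2\lambda_c\}$-competitive.
\end{proposition}

\begin{proof}
The online allocation is feasible because $\underline{s}_l(t)\leq s_l(t)$, so \eqref{eq:sandwich} applies to it. Let $\Lambda$ be half the claimed ratio. The optimum uses at most $\overline{s}_l(t)+G_l(t)$ of the procurement resource $(l,t)$, and at most $K_j$ of any other resource $j\in\J$. Together with \eqref{eq:rates}, this gives $\Lambda>1$ and \eqref{eq:load}. These were the only properties of $\Lambda$ and of the size of $y^*$ used to derive \eqref{eq:final}.
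\end{proof}

\section{NUMERICAL EXAMPLES}
\label{section: examples}

In this section, we work out two examples for the complete system. Neither is needed for the proofs above. In both, $L_k$ and $U_k$ are the best constants in (A1), as in \cite{TFA}.

\emph{The cable term cannot always be omitted.} Take one location, one EVSE, and one slot, so that $R=3$. Let the solar generation and the grid price be zero, and let all three capacities equal an integer $Q$. Fix an integer $q\geq6$ and put $H=18^{q-1}$. First, $Q$ users arrive who each have value $1$ for one cable and one unit of energy. A last user has value $H$ for one cable and $H$ units of energy.

Here $L_c=L_e=\frac13$, $U_e=1$, and $U_c=H$. Thus $\alpha_1=2\ln18<6$ and $\lambda_c=q\ln18$, and (A2) holds for any fixed $\delta>0$ once $Q$ is large. The cable price at load $z$ is $18^{qz/Q-1}$, which reaches $1$ at $z=Q/q$. At most $Q/q+1$ of the first $Q$ users are therefore admitted, although it is feasible to serve all $Q$. It follows that
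\[
\frac{\OPT}{W}\geq\frac{Q}{Q/q+1+H}\longrightarrow q>\alpha_1\qquad(Q\to\infty).
\]
With an exact forecast, the same example applies to $\alpha_2$.

\emph{With many EVSEs, $\alpha_1$ can absorb it.} Take $R=93$, as for the nine locations and $42$ EVSEs simulated in \cite{TFA}. Assume (A1) and (A2); the latter requires far more than the four cables per EVSE of that simulation. Suppose that every user stays at most eight slots, draws $0$ or $1$ unit of energy per slot, and needs at least one unit. Then $U_c=U_e$ and $L_c\geq L_e/8$. Since $\lambda_e\geq\ln186$, we obtain
\[
\lambda_c\leq\lambda_e+\ln8\leq1.4\,\lambda_e\leq0.7\,\alpha_1.
\]
For $R=93$, the denominator in \eqref{eq:final} exceeds $0.92$. The complete system is then $0.77\,\alpha_1$-competitive.

\section{CONCLUSION}
\label{section: conclusion}

In this paper, we derived both competitive ratios of \cite{TFA} from three estimates on the posted price of the offline optimum, under the valuation bounds (A1) and the small-demand condition (A2). Solar generation entered only through the capacities and the inequality $0\leq f_j(z)\leq\pi_jz$, so the proof applies to any operational cost with that property. We also showed that a guarantee for the complete system must in general account for the cables. Facilities with only a few cables per EVSE fall outside (A2) and would need a different analysis.

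\end{document}
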